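# Generic Identifiability of Shared Structure in Multivariate Convolved Gaussian Processes: A Spatial Ledermann Bound for Large Finite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolved Gaussian processes describe dependent spatial counts through latent white noises, each shared by some of the responses. We ask whether this structure is determined by the data. We work on a lattice of dimension $p\ge2$, with generic smoothing kernels on a common, sufficiently large cubic window.

Suppose that $m\ge3$ responses have $r$ common noises and arbitrary independent stationary individual processes. The split into common and individual covariance is identifiable if $r<2^{p-1}(m-1)$. It is not identifiable for larger $r$ when the individual spectral densities are bounded away from zero. The corresponding bound in factor analysis is below $m$.

For noises shared by subsets of the responses, we give a counting condition under which the sharing pattern and the kernels form the unique representation with fewest kernels on that window, up to rotations. The condition is also necessary for patterns that treat the responses symmetrically. Under the condition and standard design assumptions, Poisson counts on a growing region recover the pattern consistently and the kernels at rate $n^{-1/2}$.

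## 1 Introduction

Joint models for spatial counts are often fitted to learn which part of the geographical variation the responses have in common. An example is the study of dengue fever and malaria in East Java by Sofro, Shi and Cao (2017). They used the convolved Gaussian process (CGP) of Boyle and Frean (2005). Each log-intensity contains a smoothed version of a shared white noise and a smoothed version of a noise of its own. They wanted the covariance structure to be learned from the data, and they left open how cross-correlation should be defined for more components.

Three questions follow. First, if the smoothing kernels are free, is the split into shared and individual parts determined by the data? Secondly, with several diseases, can we learn which of them share a source? Thirdly, how many sources can be told apart? The difficulty is already present in the bivariate model, where three Gaussian noises drive two outputs.

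Existing theory mostly needs fewer common sources than outputs. In factor analysis with $m$ variables and $r$ factors, generic identifiability requires the bound $(m-r)^2\ge m+r$ of Ledermann (1937). The strict inequality is sufficient (Bekker and ten Berge, 1997). Structured loadings have been studied by Stanton et al. (2024) and Sturma et al. (2025). For time series, a generic moving average with fewer inputs than outputs is determined by its covariance up to a rotation (Gorokhov and Loubaton, 1997; Anderson and Deistler, 2008). Spatial blind source separation treats an invertible instantaneous mixture (Bachoc et al., 2020).

Two or more dimensions are known to help. A generic polynomial in several variables is irreducible (Hayes and McClellan, 1982). Améndola and Pham (2022) used this to identify the kernel of a scalar moving average field driven by one noise. For a sum of scalar autocorrelations, the constraint ratio of Elser and Millane (2008) compares the numbers of equations and unknowns, and Millane, Arnal and Chen (2015) used it as a guide to uniqueness. Our necessary condition is a count of that kind. In the related problem of sums of squares of forms, Ferguson et al. (2022) proved generic uniqueness up to orthogonal transformations for two squares. The factor $2^p$ also appears in Fröberg, Ottaviani and Shapiro (2012). We know of no earlier result that identifies free kernels of a multivariate field when the shared noises outnumber the components.

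In this paper we prove such a result for generic kernels on a large finite window. The number of identifiable common noises is about $2m$ in the plane and about $4m$ in space, and we find the exact bound. The sharing pattern need not be known. It is recovered as the pattern with fewest kernels that reproduces the covariances on the same window.

The paper is organized as follows. Section 2 defines the model and states the results on identifiability and estimation. Section 3 works through examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Multivariate CGP Models with a Sharing Pattern

### 2.1 Sharing patterns and kernels

Throughout, $p\ge2$. Let $\gamma_1,\dots,\gamma_r$ be independent standard Gaussian white noises on $\mathbb Z^p$. A *sharing pattern* is a list $\mathcal S=(S_1,\dots,S_r)$ of non-empty subsets with union $\{1,\dots,m\}$. Repetitions are allowed, and the order is immaterial. Noise $j$ feeds the components in $S_j$. With the window $B_d=\{-d,\dots,d\}^p$, define

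$$
\xi_a(x)=\sum_{j:\,a\in S_j}\ \sum_{v\in B_d}h_{aj}(v)\,\gamma_j(x-v),\qquad a=1,\dots,m. \tag{1}
$$

There are $\kappa=\sum_j|S_j|$ real kernels $h_{aj}$, which we collect in $H\in\mathbb R^{\kappa(2d+1)^p}$. A statement holds for *generic* $H$ if it holds outside a proper algebraic subset. It then holds with probability one under any prior with a density.

Two changes of $H$ can never be detected.

1. The kernels of noises with the same set $S$ may be mixed by an orthogonal matrix.
2. If $S$ has one element, the even parts $\{h(v)+h(-v)\}/2$ and the odd parts $\{h(v)-h(-v)\}/2$ may be mixed by two different orthogonal matrices.

We call $H$ and $H'$ *equivalent* if they are related in this way. With at most one noise per set, this allows only signs and reflections of individual kernels. For each $S$, equivalent kernels give the same law to the process generated by the noises with $S_j=S$.

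### 2.2 The model

Given a latent process $\tau$, the counts are independent, with

$$
z_a(x)\mid\tau\sim\text{Poisson}\big(\exp\{U_a(x)^T\beta_a+\tau_a(x)\}\big). \tag{2}
$$

Write $k_{ab}(u)=\operatorname{Cov}\{\tau_a(x+u),\tau_b(x)\}$. We consider two settings.

**Setting A.** Here $\tau_a=\xi_a$, and individual processes are represented by sets $S_j=\{a\}$. Every pair $(a,b)$ is called *informative*, and we put $\ell(T)=|T|$ for $T\subseteq\{1,\dots,m\}$.

**Setting B.** Here $\tau_a=\xi_a+\eta_a$. The $\eta_a$ are centred stationary Gaussian processes, independent of each other and of $\xi$, with arbitrary unknown covariances. The true pattern has all $|S_j|\ge3$. Competing patterns may use any sets with at least two elements. The *informative* pairs are those with $a\ne b$, and $\ell(T)=|T|-1$.

For $u\ne0$,

$$
\mathrm E\{z_a(x+u)z_b(x)\}=\mathrm Ez_a(x+u)\,\mathrm Ez_b(x)\,e^{k_{ab}(u)}. \tag{3}
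$$

Hence the law of the counts determines

$$
\Phi(H)=\{k_{ab}(u):\ (a,b)\text{ informative},\ u\in B_{2d}\setminus\{0\}\},
$$

which depends on the pattern and kernels alone. We omit lag zero, so the responses need not be observed at the same sites.

### 2.3 Identifiability

For $a\in T\subseteq\{1,\dots,m\}$, let

$$
N_a(T)=\#\{j:\ a\in S_j\subseteq T\}
$$

be the number of noises that feed $a$ and nothing outside $T$. Put $d_0=(400p\kappa^2)^{p+1}$. We have not tried to optimize this constant.

**Theorem 1.** *In either setting, suppose that $d\ge d_0$ and*

$$
N_a(T)<2^{p-1}\ell(T)\qquad\text{whenever } a\in T \text{ and } \ell(T)\ge1. \tag{4}
$$

*Then the following holds for generic $H$. Let $H'$ be any kernels on $B_d$, with any pattern $\mathcal S'$ having at most $\kappa$ kernels. If $\Phi(H')=\Phi(H)$, then $\mathcal S'=\mathcal S$ and $H'$ is equivalent to $H$.*

The competitor $H'$ need not be generic or close to $H$, and $\mathcal S'$ need not satisfy (4).

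**Theorem 2.** *In either setting, let $d\ge d_0$. Suppose that some $T$ with $\ell(T)\ge1$ satisfies*

$$
\frac1{|T|}\sum_{a\in T}N_a(T)\ge2^{p-1}\ell(T)\qquad\text{or}\qquad\max_{a\in T}N_a(T)\ge2^{p}\ell(T). \tag{5}
$$

*Then every neighbourhood of a generic $H$ contains inequivalent kernels with the same pattern and the same $k_{ab}(u)$, for all informative pairs and all lags.*

So (4) is within a factor of two of being necessary for every pattern. If the pattern is invariant under permutations of the components, then $N_a(T)$ does not depend on $a\in T$. In that case (4) is necessary and sufficient.

The analogue of Ledermann's bound concerns the covariance of the common part.

**Corollary 1.** *In Setting B, let $m\ge3$, let all $r$ noises feed all components, and let $d\ge d_0$. For generic $H$ the following hold.*

*(i) If $r<2^{p-1}(m-1)$, the law of $\tau$ determines the covariance functions of $\xi$ and of every $\eta_a$, among all such models with at most $r$ noises and window $B_d$.*

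*(ii) If $r\ge2^{p-1}(m-1)$ and the $\eta_a$ have spectral densities bounded away from zero, another model of the same form gives the same law of $\tau$ and a different covariance of $\xi$.*

For the pattern of Sofro, Shi and Cao, a separate and more classical argument covers every window.

**Proposition 1.** *In Setting A, let $m\ge2$ and $d\ge1$, with one common noise and one individual noise for each component. For generic $H$, any kernels on $B_d$ with this pattern and the same covariance function are equivalent to $H$.*

**Remark 1.** Theorem 1 transfers to white noises on $\mathbb R^p$ and kernels $\sum_{v\in B_d}h_{aj}(v)\phi(x-v)$, where $\phi\ne0$ is known and square integrable. For example, $\phi$ may be Gaussian. The spectral density of $\xi$ is then proportional to $|\hat\phi|^2$ times that of (1). The latter is a trigonometric polynomial, so the continuous covariances determine $\Phi(H)$. The lattice spacing is arbitrary, so $d$ can be read as the resolution at which a kernel of fixed range is described.

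**Remark 2.** Proposition 1 fails for $p=1$. There the roots of an individual kernel can be reflected in the unit circle without changing its autocovariance.

### 2.4 Estimation and consistency

Suppose that component $a$ is observed on a set $\mathcal X_a\subset\mathbb Z^p$ of at most $n$ sites. We assume the following as $n\to\infty$.

- **(C1)** The covariates are non-random, uniformly bounded and include an intercept. The smallest eigenvalue of $n^{-1}\sum_{x\in\mathcal X_a}U_a(x)U_a(x)^T$ is bounded away from zero.
- **(C2)** There is $c>0$ such that, for each $(a,b,u)$ appearing in $\Phi$, at least $cn$ sites $x\in\mathcal X_b$ have $x+u\in\mathcal X_a$.
- **(C3)** In Setting B, the covariance of each $\eta_a$ is absolutely summable.

Let $\hat\mu_a(x)$ be the fitted mean from an ordinary Poisson regression that ignores $\tau$. Let $\hat k_{ab}(u)$ be the logarithm of the average of

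$$
\frac{z_a(x+u)z_b(x)}{\hat\mu_a(x+u)\hat\mu_b(x)}
$$

over the available pairs, and collect these values in $\hat\Phi$.

Fix $R\ge\|H\|$. Choose a pattern $\hat{\mathcal S}$ with fewest kernels such that $\min_{\|H'\|\le R}\|\Phi(H')-\hat\Phi\|\le n^{-1/3}$. Let $\hat H$ attain this minimum.

**Theorem 3.** *Assume the conditions of Theorem 1 and (C1)–(C3). For generic $H$, $P(\hat{\mathcal S}=\mathcal S)\to1$, and the distance from $\hat H$ to the equivalence class of $H$ is $O_P(n^{-1/2})$.*

## 3 Examples

All statements in this section concern generic kernels and $d\ge d_0$. A symmetric pattern has $r_k$ noises for each set of size $k$, so

$$
N_a(T)=\sum_kr_k\binom{|T|-1}{k-1}.
$$

**1. Common and individual noises.** In Setting A with $m\ge2$, take $r$ common noises and one individual noise for each component. The kernels are identifiable exactly when $r\le2^{p-1}m-2$. Two diseases in the plane can therefore have two common sources as well as their own, but not three. Table 1 compares the bounds.

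*Table 1: Largest admissible number of common sources.*

| | $m=2$ | $m=3$ | $m=5$ | $m=10$ |
|---|---|---|---|---|
| Ledermann's bound | 0 | 1 | 2 | 6 |
| $p=2$, arbitrary individual processes | – | 3 | 7 | 17 |
| $p=2$, one individual kernel each | 2 | 4 | 8 | 18 |
| $p=3$, arbitrary individual processes | – | 7 | 15 | 35 |
| $p=3$, one individual kernel each | 6 | 10 | 18 | 38 |

**2. One noise for each pair.** In Setting A, give each component and each pair of components one noise. Then $N_a(T)=|T|$, so (4) holds for all $m$. All $m(m+1)/2$ sources are identifiable from $m$ responses. This is an extension of the bivariate model that is always positive semidefinite and does not depend on the order of the components.

**3. One noise for each subset.** In Setting A, give every non-empty subset one noise. Then $N_a(T)=2^{|T|-1}$. The kernels are identifiable exactly when $m\le3$ in the plane, and exactly when $m\le5$ in space.

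## 4 Conclusions

In two or more dimensions, generic kernels on a large finite window carry enough information to separate more Gaussian sources than there are responses. Condition (4) guarantees this, and it is exact for symmetric patterns.

Several limits should be kept in mind. We identify the laws of the shared and individual processes, and their realizations remain uncertain. The constant $d_0$ is far above practical window sizes, and only Proposition 1 covers small windows. Special families, such as exactly symmetric kernels, may lie in the exceptional set. The estimator requires a non-convex fit. For asymmetric patterns, the cases between (4) and (5) remain open.

## Appendix: Proofs

### Notation

Let $\mathcal R=\mathbb R[t_1^{\pm1},\dots,t_p^{\pm1}]$. For $f\in\mathcal R$, put $\bar f(t)=f(t_1^{-1},\dots,t_p^{-1})$ and $f^\pm=(f\pm\bar f)/2$. The *degree* of $f$ in $t_i$ is the largest absolute value of an exponent of $t_i$ in $f$. Put

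$$
y_i=t_i+t_i^{-1},\qquad \sigma_i=t_i-t_i^{-1},\qquad \mathcal Q=\mathbb R[y_1,\dots,y_p].
$$

The ring $\mathcal R$ is a free $\mathcal Q$-module with basis $\prod_{i\in I}\sigma_i$, $I\subseteq\{1,\dots,p\}$.

For $\mathbf e=(e_1,\dots,e_p)$, let $\mathcal Q_{\mathbf e}$ consist of the elements of $\mathcal Q$ with degree at most $e_i$ in $t_i$ for each $i$. Its dimension is $\prod_i(e_i+1)$. Let $\mathcal H_{\mathbf e}$ be the space of $m\times r$ matrices over $\mathcal R$ with the same degree bounds, whose $(a,j)$ entry vanishes unless $a\in S_j$. Write $\mathbf 1=(1,\dots,1)$, $\mathbf 1_i$ for the $i$th unit vector, $\mathcal H=\mathcal H_{d\mathbf 1}$ and $J_a=\{j:a\in S_j\}$.

We identify the kernels with $H\in\mathcal H$ through $H_{aj}=\sum_vh_{aj}(v)t^v$. With $H^*=\bar H^T$, the covariance generating function of $\xi$ is $HH^*$. The derivative of its informative entries is the linear map

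$$
(L_HA)_{ab}=\sum_{j\in J_a\cap J_b}\big(A_{aj}\bar H_{bj}+H_{aj}\bar A_{bj}\big),\qquad(a,b)\text{ informative}. \tag{6}
$$

We say that this entry *involves* $A_{aj}$ and $A_{bj}$ for $j\in J_a\cap J_b$. Every allowed entry of $A$ is involved in some informative entry. Also $L_H(wA)=wL_HA$ whenever $\bar w=w$.

Except in the proof of Proposition 1, we assume $d\ge d_0$ and put

$$
\delta=\Big\lfloor\frac d{3\kappa}\Big\rfloor,\qquad s=\Big\lfloor\frac d{16p\kappa}\Big\rfloor,\qquad K=2p\kappa(3d)^{p-1}.
$$

Then $s\ge3$, and

$$
\delta\ge\frac d{6\kappa},\quad\kappa(2\delta+1)\le d,\quad2s+3\le\frac d{4p\kappa},\quad m^2\le K,\quad3K(7\kappa)^p<(s+1)^p. \tag{7}
$$

The last inequality follows from $d>2p\kappa(336p\kappa^2)^p$.

We use the following facts about semialgebraic sets (Bochnak, Coste and Roy, 1998, Chapters 2 and 9).

- Projections are semialgebraic and do not increase dimension.
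- The dimension of a family is at most that of its base plus the largest dimension of a fibre.
- Every semialgebraic set is a finite union of smooth semialgebraic manifolds.
- The critical values of a smooth semialgebraic map have dimension less than that of the target.
- A semialgebraic set of less than full dimension lies in a proper algebraic subset.

Lemmas 1 and 2 show that $L_H$ is nearly injective, even on a larger window. Lemmas 3 and 4 turn this approximate statement into an exact one.

### Four lemmas

**Lemma 1.** *Consider at most $\kappa$ columns and finitely many rows, with an adjacency relation such that any $q\ge1$ columns are together adjacent to more than $q/2$ rows. There are univariate polynomials $P_{\rho j}$ of degree at most $2d$, zero unless row $\rho$ and column $j$ are adjacent, such that*

$$
\sum_jP_{\rho j}\alpha_j=0\quad\text{for all }\rho
$$

*has no non-zero solution in polynomials $\alpha_j$ of degree at most $2d+2\delta$.*

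*Proof.* By Hall's theorem, we can assign each column to an adjacent row, with at most two columns per row. Call a row *full* if it receives two.

Draw an arrow $\rho\to\rho'$ if a column assigned to $\rho$ is adjacent to $\rho'$. Every full row can reach a row that is not full. Otherwise its $q$ reachable rows would all be full, and their $2q$ columns would be adjacent to only $q$ rows.

For each full row, choose a parent one step closer to the rows that are not full. Call a column that realizes this step its *link*. We obtain a forest whose roots are the rows that are not full. Let $n_\rho$ be the number of rows in the subtree of $\rho$, and put $\theta=2\delta+1$.

We claim that, for a full row $\rho$, the equations of its subtree can be chosen to contain only the columns assigned to that subtree, and so that every solution has two properties:

- the link polynomial is supported on the highest $n_\rho\theta$ exponents in $\{0,\dots,2d+2\delta\}$;
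- the whole solution vanishes if the link polynomial does.

Reversing the order of the coefficients in all polynomials then gives the same claim with "lowest" in place of "highest".

We use induction from the leaves. Let the children $\rho_1,\rho_2,\dots$ of $\rho$ have links $j_1,j_2,\dots$, arranged to be supported on the lowest exponents. Let $j$ be the link of $\rho$ and $k$ its other column. Choose the equation

$$
\alpha_j+t^{2d}\alpha_k+\sum_it^{b_i}\alpha_{j_i}=0,\qquad b_i=2d-(n_{\rho_1}+\dots+n_{\rho_i})\theta.
$$

By (7), $b_i\ge0$. The terms other than $\alpha_j$ have disjoint supports, all at or above $2d-(n_\rho-1)\theta$. Both properties follow.

At a root, use the same equation without $\alpha_j$, and without $\alpha_k$ if the root has no column. Disjointness of the supports makes every term vanish, so the solution vanishes on the whole tree. ∎

**Lemma 2.** *Assume (4). For generic $H$ and every $i$, the kernel of $L_H$ on $\mathcal H_{d\mathbf 1+\delta\mathbf 1_i}$ has dimension at most $K$.*

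*Proof.* By symmetry take $i=1$. Let $\mathcal H^\circ$ be the subspace with degree at most $d-1$ in each of $t_2,\dots,t_p$. Its codimension is

$$
\kappa(2d+2\delta+1)\{(2d+1)^{p-1}-(2d-1)^{p-1}\}\le K.
$$

Injectivity on $\mathcal H^\circ$ is a Zariski open condition on $H$, so one example suffices. For $b\in S_j$ take

$$
\bar H_{bj}=\sum_\varepsilon t_1^{-d}P_{(b,\varepsilon),j}(t_1)\,t_2^{d\varepsilon_2}\cdots t_p^{d\varepsilon_p}.
$$

Here $\varepsilon$ runs over the $2^{p-2}$ sign vectors $(\varepsilon_2,\dots,\varepsilon_p)$ with $\varepsilon_2=1$, and each $P$ is a polynomial of degree at most $2d$.

Let $A\in\mathcal H^\circ$. All exponents of $t_2$ in $AH^*$ are positive, and all those in $HA^*$ are negative. Within $AH^*$, the exponent of $t_l$ in the terms indexed by $\varepsilon$ has sign $\varepsilon_l$, so different $\varepsilon$ give disjoint supports. Thus $L_HA=0$ implies, for each $a$,

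$$
\sum_{j\in J_a}P_{(b,\varepsilon),j}A_{aj}=0\qquad\text{for all }\varepsilon\text{ and all informative }(a,b).
$$

Take the coefficient of any monomial in $t_2,\dots,t_p$ and multiply by $t_1^{d+\delta}$. This gives a system as in Lemma 1, with column $j$ adjacent to row $(b,\varepsilon)$ when $b\in S_j$.

Given $q\ge1$ columns, let $T$ be the union of their sets $S_j$. These columns are adjacent to $2^{p-2}\ell(T)>N_a(T)/2\ge q/2$ rows. By Lemma 1, a non-empty Zariski open set of choices of $P$ forces row $a$ of $A$ to vanish. These $m$ open sets have a common point. ∎

**Lemma 3.** *For generic $H$, statements (i) and (ii) hold simultaneously for all $A\in\mathcal H_{(s+1)\mathbf 1}$ and all informative $(a,b)$, and (iii) holds.*

*(i) If some entry involved in $(L_HA)_{ab}$ is non-zero, then $(L_HA)_{ab}\ne0$. Its degree in $t_i$ is $d$ plus the largest degree in $t_i$ of the involved entries.*

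*(ii) If $\pi\in\mathcal Q_{s\mathbf 1}$ is irreducible in $\mathcal Q$ and divides $(L_HA)_{ab}$ in $\mathcal R$, then it divides every involved entry.*

*(iii) For each $a$, the elements $1$, $H_{aj}^+H_{ak}^+$ and $H_{aj}^-H_{ak}^-$, with $j\le k$ in $J_a$, are linearly independent. For $a\ne b$, so are $1$ and the $H_{aj}\bar H_{bk}$, with $j\in J_a$ and $k\in J_b$.*

*Proof.* (i) Let $e$ be the largest degree in $t_i$ of an involved entry. Suppose that $t_i^e$ occurs in one of the multipliers $A_{aj},\bar A_{bj}$ in (6). The case of $t_i^{-e}$ is symmetric.

The coefficient of $t_i^{d+e}$ in (6) is a combination of the coefficients of $t_i^d$ in the $\bar H_{bj}$ and $H_{aj}$. These are at most $2\kappa$ Laurent polynomials in the other variables. They vary independently with $H$, even if $a=b$, when they come from opposite faces of the window. Their multipliers have degree at most $s+1$ and are not all zero.

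The absence of any such relation is a Zariski open condition. It holds when the polynomials are powers of one other variable with exponents spaced $2s+3$ apart. These exponents fit in $[-d,d]$ by (7).

(ii) We bound the dimension of the set of $H$ for which the statement fails. Fix $\pi$, with degrees $e_i$ and $e=\max_ie_i\ge1$. Fix $A$ with an involved entry $\alpha$ not divisible by $\pi$. Since $(L_HA)_{ba}=\overline{(L_HA)_{ab}}$, we may take $\alpha=A_{aj}$.

Consider the linear map $H\mapsto(L_HA)_{ab}$ modulo $\pi$. Restrict it to matrices whose only non-zero entry is $H_{bj}=q\varphi$, where $\varphi\in\mathcal Q_{(d-1)\mathbf 1}$ and $q\in\{1,\sigma_1,\sigma_2\}$ is fixed. It takes the form $\varphi\mapsto f\varphi$, where:

- $f=\alpha$ if $a\ne b$ and $q=1$;
- $f=2\alpha^+$ if $a=b$ and $q=1$;
- $f=-2\sigma_i\alpha^-$ if $a=b$ and $q=\sigma_i$.

The module $\mathcal R/\pi\mathcal R$ is free over the integral domain $\mathcal Q/\pi\mathcal Q$. We can choose $q$ so that $\pi\nmid f$. This is clear unless $a=b$ and $\pi\mid\alpha^+$, in which case $\pi\nmid\alpha^-$. If $\pi$ then divided both $\sigma_1\alpha^-$ and $\sigma_2\alpha^-$, it would divide both $\sigma_1^2=y_1^2-4$ and $\sigma_2^2=y_2^2-4$, which is impossible.

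With this choice, $\pi\mid f\varphi$ only if $\pi\mid\varphi$. So the linear map has rank at least

$$
d^p-\prod_i(d-e_i)\ge e\,d^{p-1}.
$$

The condition on $H$ depends only on $A$ modulo $\pi$. These classes form a space of dimension at most

$$
\kappa\Big\{(2s+3)^p-\prod_i(2s+3-2e_i)\Big\}\le2p\kappa e(2s+3)^{p-1}.
$$

For a given $e$, the polynomial $\pi$ has at most $(e+1)^p\le2e(2s+3)^{p-1}$ coefficients. All the conditions are semialgebraic. Hence the exceptional $H$ for this $e$ have codimension at least

$$
e\{d^{p-1}-(2p\kappa+2)(2s+3)^{p-1}\},
$$

which is positive by (7). There are finitely many values of $e$.

(iii) Again one example suffices for each statement. Put $\nu_j=j+2\kappa j^2\le d$. The sums $\nu_j+\nu_k$, $j\le k\le\kappa$, are distinct. For the first statement take $H_{aj}^+=t_1^{\nu_j}+t_1^{-\nu_j}$ and $H_{aj}^-=t_2^{\nu_j}-t_2^{-\nu_j}$. For the second take $H_{aj}=t_1^j$ and $\bar H_{bk}=t_2^k$. ∎

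Squaring a linear relation shows, by (iii), that the $H_{aj}^+$ with $j\in J_a$ are linearly independent. Hence so are the $H_{aj}$.

**Lemma 4.** *Let $H$ satisfy the conclusions of Lemmas 2 and 3. Let $g$ be an array over $\mathcal R$ indexed by the informative pairs. Suppose that*

$$
\{w\in\mathcal Q_{(d-1)\mathbf 1}:\ wg\in L_H(\mathcal H)\}
$$

*has codimension at most $2K$ in $\mathcal Q_{(d-1)\mathbf 1}$. Then $g=L_HA$ for some $A\in\mathcal H_{(s+1)\mathbf 1}$.*

*Proof.* For $\mathbf e\ge0$ define

$$
Z_{\mathbf e}=\{(w,A)\in\mathcal Q_{\mathbf e}\times\mathcal H_{\mathbf e+\mathbf 1}:wg=L_HA\},\qquad\Delta(\mathbf e)=\dim\mathcal Q_{\mathbf e}+K-\dim Z_{\mathbf e}.
$$

By assumption, $\Delta((d-1)\mathbf 1)\le3K$.

Let $W_{\mathbf e}$ be the space of first coordinates of $Z_{\mathbf e}$. If $\mathbf e\le(d-1)\mathbf 1+\delta\mathbf 1_i$ for some $i$, Lemma 2 gives $\dim Z_{\mathbf e}\le\dim W_{\mathbf e}+K$. For such $\mathbf e$,

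$$
0\le\dim\mathcal Q_{\mathbf e}-\dim W_{\mathbf e}\le\Delta(\mathbf e). \tag{8}
$$

Multiplication by $y_i$ preserves the relation $wg=L_HA$. It also raises the degree in $t_i$ of every non-zero element of $\mathcal R$ by exactly one. For $e_i\ge1$ it therefore induces an injection

$$
Z_{\mathbf e}/Z_{\mathbf e-\mathbf 1_i}\longrightarrow Z_{\mathbf e+\mathbf 1_i}/Z_{\mathbf e}.
$$

So $\dim Z_{\mathbf e}$ is convex in $e_i$. Since $\dim\mathcal Q_{\mathbf e}$ is affine in $e_i$, the function $\Delta$ is concave in each coordinate.

Take $\mathbf e\le(d-1)\mathbf 1$ with $e_i=d-1$. Let $\mathbf e'$ and $\mathbf e''$ be obtained by replacing $e_i$ with $s$ and with $d-1+\delta$. By (8), $\Delta$ is non-negative at both points. Concavity and (7) give

$$
\Delta(\mathbf e)\ge\frac{\delta}{d-1+\delta-s}\,\Delta(\mathbf e')\ge\frac{\Delta(\mathbf e')}{7\kappa}.
$$

Applying this to each coordinate in turn gives

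$$
\Delta(s\mathbf 1)\le3K(7\kappa)^p<(s+1)^p=\dim\mathcal Q_{s\mathbf 1}.
$$

By (8), there is $(w,A)\in Z_{s\mathbf 1}$ with $w\ne0$. Choose one with $w$ of least total degree in $y$. An irreducible factor $\pi$ of $w$ would divide $L_HA$, and hence $A$ by Lemma 3(ii). Dividing by $\pi$ would contradict minimality. So $w$ is constant. ∎

### Proof of Theorem 1

*Step 1: tangent spaces.* This step follows the tangent space method used for tensor decompositions (see Chiantini and Ottaviani, 2012).

There are finitely many patterns $\mathcal S'$ with at most $\kappa$ kernels. Fix one, with kernel space $\mathcal H'$. Write $\{(H,H'):\Phi(H)=\Phi(H')\}$ as a finite union of smooth semialgebraic manifolds. A generic $H$ is a regular value of the projection from each of them to $\mathcal H$.

For such $H$ and any competitor $H'$, every $A\in\mathcal H$ lifts to a tangent vector $(A,A')$. Differentiating the constraint shows that $L_HA-L_{H'}A'$ is a constant array, since $\Phi$ omits only lag zero. Thus

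$$
L_H(\mathcal H)\subseteq\mathcal W:=L_{H'}(\mathcal H')+\{\text{constant arrays}\}.
$$

Now $\dim\mathcal W\le\kappa(2d+1)^p+m^2$. Lemma 2 gives $\dim L_H(\mathcal H)\ge\kappa(2d+1)^p-K$. Hence $L_H(\mathcal H)$ has codimension at most $2K$ in $\mathcal W$.

*Step 2: the columns of $H'$.* Let $h$ be a column of $H'$, with set $S$. Let $a\in S$, and let $\iota_a$ be the $a$th unit vector of $\mathbb R^m$. For $q\in\{1,\sigma_1,\sigma_2\}$, let $g_q$ be the informative part of

$$
q\,\iota_ah^*+\bar q\,h\,\iota_a^T.
$$

For $w\in\mathcal Q_{(d-1)\mathbf 1}$ we have $wg_q=L_{H'}A'$, where $A'\in\mathcal H'$ has the single entry $wq$ in row $a$ of that column. So $wg_q\in\mathcal W$. By Step 1 and Lemma 4,

$$
g_q=L_HA_q\qquad\text{for some }A_q\in\mathcal H_{(s+1)\mathbf 1}.
$$

First take $q=1$. The degrees of $g_1$ are at most $d$, so $A_1$ is constant by Lemma 3(i).

Let $b\ne a$ and $j\in J_b$. There is an informative pair $(b,b')$ with $b'\in S_j\setminus\{a\}$. In Setting A take $b'=b$, and in Setting B use $|S_j|\ge3$. That entry of $g_1$ is zero, so $(A_1)_{bj}=0$ by Lemma 3(i).

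Hence $A_1=\iota_a(\lambda^a)^T$ for a real vector $\lambda^a$ supported on $J_a$. Comparing the entries $(b,a)$ gives

$$
h_b=(H\lambda^a)_b\quad(b\ne a),\qquad\text{and in Setting A also}\quad h_a^+=(H\lambda^a)_a^+. \tag{9}
$$

For $b\notin S$ we have $h_b=0$, so linear independence gives $\lambda^a_j=0$ for $j\in J_b$. Therefore

$$
\lambda^a_j\ne0\quad\Longrightarrow\quad a\in S_j\subseteq S. \tag{10}
$$

*Suppose that $|S|\ge2$.* Take distinct $a,a'\in S$.

- In Setting A, (9) gives $H^+\lambda^a=h^+=H^+\lambda^{a'}$.
- In Setting B, it gives $(H\lambda^a)_b=(H\lambda^{a'})_b$ for $b\notin\{a,a'\}$, and every $S_j$ contains such a $b$.

In both settings, linear independence gives $\lambda^a=\lambda^{a'}$. Call the common vector $\lambda$. By (9), $h=H\lambda$. By (10), applied to every $a\in S$, the vector $\lambda$ is supported on $\{j:S_j=S\}$.

*Suppose that $S=\{a\}$.* This occurs only in Setting A. By (9) and (10), $h_a^+$ is a real combination of the $H_{aj}^+$ with $S_j=\{a\}$.

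For the odd part, note that $g_{\sigma_i}=-2\sigma_ih_a^-\iota_a\iota_a^T$. By Lemma 3(i), $A_{\sigma_i}$ depends only on $t_i$ and has degree at most one. Both $\sigma_1\sigma_2$ and $\sigma_1^2$ are invariant under the bar, so

$$
L_H(\sigma_1\sigma_2A_{\sigma_1}-\sigma_1^2A_{\sigma_2})=0.
$$

Lemma 3(i) now gives $A_{\sigma_1}/\sigma_1=A_{\sigma_2}/\sigma_2$. The two sides depend on different variables, so they are constant.

The diagonal entries $(b,b)$ show that the rows $b\ne a$ of $A_{\sigma_1}$ vanish. Thus $A_{\sigma_1}=\sigma_1\iota_a\lambda^T$ for a real vector $\lambda$ supported on $J_a$. The entries $(b,a)$ give $(H\lambda)_b=0$ for $b\ne a$, so $\lambda$ is supported on $\{j:S_j=\{a\}\}$. The entry $(a,a)$ gives $h_a^-=(H\lambda)_a^-$.

*Step 3: conclusion.* Let $H_S$ and $H'_S$ consist of the $r_S$ and $r'_S$ columns with set $S$. Step 2 gives real $r_S\times r'_S$ matrices $C_S^\pm$ with

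$$
(H'_S)^\pm=H_S^\pm C_S^\pm,\qquad C_S^+=C_S^-\ \text{ if }|S|\ge2.
$$

Put $M_S^\pm=C_S^\pm(C_S^\pm)^T-I$. The informative entries of $H'H'^*-HH^*$ are constant.

In Setting A, use $f\bar f=(f^+)^2-(f^-)^2$. The entry $(a,a)$ equals

$$
\sum_{S\ni a}\ \sum_{j,k:\,S_j=S_k=S}\big\{(M_S^+)_{jk}H_{aj}^+H_{ak}^+-(M_S^-)_{jk}H_{aj}^-H_{ak}^-\big\}.
$$

In Setting B, the entry $(a,b)$ equals

$$
\sum_{S\supseteq\{a,b\}}\ \sum_{j,k:\,S_j=S_k=S}(M_S^+)_{jk}H_{aj}\bar H_{bk}.
$$

In both settings, Lemma 3(iii) shows that every $M_S^\pm$ is zero. Hence $r'_S\ge r_S$ for all $S$. Since $\sum_S|S|r'_S\le\kappa=\sum_S|S|r_S$, equality holds for all $S$. The matrices $C_S^\pm$ are therefore square and orthogonal. ∎

### Proof of Theorem 2

Under the first condition in (5), vary only the columns with $S_j\subseteq T$. They contain at least $\tfrac12|T|\ell(T)(4d+2)^p$ parameters. They affect only entries in $T\times T$. By the symmetry $k_{ab}(u)=k_{ba}(-u)$, the informative ones lie in a space of dimension at most $\tfrac12|T|\ell(T)(4d+1)^p+|T|/2$.

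Under the second condition, take $a$ attaining the maximum and vary only the $H_{aj}$ with $a\in S_j\subseteq T$. There are at least $\ell(T)(4d+2)^p$ parameters. They affect at most $\ell(T)(4d+1)^p$ distinct informative covariances.

In both cases, the kernel of $L_H$ on $\mathcal H$ has dimension at least $4d>\kappa^2$. At a generic $H$ the rank of $L_H$ is maximal. By the constant rank theorem, the kernels with the same informative covariances form, near $H$, a manifold of dimension greater than $\kappa^2$. An equivalence class has dimension at most $\kappa^2$, so it contains no open part of this manifold. ∎

### Proof of Corollary 1

Here $N_a(T)=r$ for $T=\{1,\dots,m\}$, and $N_a(T)=0$ otherwise. Under (i), Theorem 1 determines the covariance of $\xi$, and subtraction gives those of the $\eta_a$.

For (ii), let $H_0$ consist of the first $r_0=2^{p-1}(m-1)$ columns. Theorem 2 in Setting B gives inequivalent $H_0'$, arbitrarily close to $H_0$, such that $H_0'H_0'^*-H_0H_0^*$ is diagonal. Since $r_0<2^{p-1}m$, Theorem 1 in Setting A shows that this difference is non-zero.

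On the unit torus its diagonal entries are real, even and uniformly small. Replace $H_0$ by $H_0'$, and subtract these entries from the correspondingly normalized spectral densities of the $\eta_a$. The densities remain positive, and the law of $\tau$ is unchanged. ∎

### Proof of Proposition 1

Write $h_a$ and $g_a$ for the common and individual kernels of component $a$, as elements of $\mathcal R$. Generically they are irreducible and have non-zero coefficients throughout $B_d$.

For $a\ne b$, a competitor satisfies $h_a'\bar h_b'=h_a\bar h_b$. Both factors on the left must then have full width in each variable. By unique factorization, $h_a'=cf$ with $c\ne0$ real and $f\in\{h_a,\bar h_b\}$. Hence

$$
g_a'\bar g_a'=g_a\bar g_a+h_a\bar h_a-c^2f\bar f. \tag{11}
$$

Let $X$ be the complex projective closure of the set of products $g\bar g$ with $g$ supported on $B_d$. It is irreducible. By polarization, it spans the even Laurent polynomials supported on $B_{2d}$. Its codimension in that span is at least

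$$
\{(4d+1)^p+1\}/2-(2d+1)^p\ge4.
$$

We use the trisecant lemma (Chiantini and Ciliberto, 2002): the plane through three general points of an irreducible non-degenerate variety of codimension at least three meets the variety only at those points. Apply it to $g_a\bar g_a$, $h_a\bar h_a$ and $h_b\bar h_b$.

The right side of (11) lies in this plane, and its coefficient on $g_a\bar g_a$ is one. It must therefore equal $g_a\bar g_a$, which forces $f=h_a$ and $c^2=1$. Unique factorization then gives $g_a'\in\{\pm g_a,\pm\bar g_a\}$. The cross-covariances force the signs of the $h_a'$ to agree. ∎

### Proof of Theorem 3

The mean $\mu_a(x)=\exp\{U_a(x)^T\beta_a+k_{aa}(0)/2\}$ is log-linear in the covariates, because they include an intercept. The latent covariances are summable, so the Poisson score at this mean has expectation zero and variance $O(n)$. The Poisson objective is concave. By (C1), its curvature is at least a constant times $n$ on a fixed neighbourhood. Hence $\hat\mu_a(x)/\mu_a(x)=1+O_P(n^{-1/2})$ uniformly in $x$.

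By (3), the variables $z_a(x+u)z_b(x)/\{\mu_a(x+u)\mu_b(x)\}$ have mean $e^{k_{ab}(u)}$. Their second moments are bounded, and each shares a count with boundedly many others. Two that share no count have covariance $e^{2k_{ab}(u)}(e^\omega-1)$, where $\omega$ is a sum of four latent covariances. This is summable over their displacement. By (C2), their average has variance $O(n^{-1})$. Thus

$$
\|\hat\Phi-\Phi(H)\|=O_P(n^{-1/2}).
$$

The true pattern therefore meets the tolerance $n^{-1/3}$ with probability tending to one. For each other pattern with at most $\kappa$ kernels, the image of $\{\|H'\|\le R\}$ under $\Phi$ is compact. By Theorem 1 it does not contain $\Phi(H)$. There are finitely many such patterns, so $P(\hat{\mathcal S}=\mathcal S)\to1$.

Finally, a generic $H$ is a point of maximal rank of $\Phi$. By Theorem 1, its fibre is its equivalence class $[H]$. The constant rank theorem gives

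$$
\operatorname{dist}(H',[H])\le C\|\Phi(H')-\Phi(H)\|
$$

for $H'$ near $H$. The equivalences are isometries that preserve $\Phi$, so the bound holds near all of $[H]$. By compactness it extends to $\|H'\|\le R$, with a larger $C$. On the event $\hat{\mathcal S}=\mathcal S$ we have $\|\Phi(\hat H)-\Phi(H)\|\le2\|\hat\Phi-\Phi(H)\|$, and the result follows. ∎
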